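\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\begin{document}
\title{Exact Answers to Linear Queries\\ under Context-aware Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear queries can be released with less noise than differential privacy (DP) requires when the records are independent, each record falls in each of $k$ classes with probability at least $\alpha$, and privacy is measured by pointwise maximal leakage (PML). The known savings concern the Laplace mechanism and do not grow with the number $n$ of records. In this paper, we study the best possible mechanism under the same assumption. We show that it publishes the exact answer with probability $1-e^{-nE+o(n)}$ while keeping the leakage of every outcome below $\eps$, and we determine the exponent $E$ for every integer workload. We then find, up to constant factors, how many records exact release requires for histograms, for marginals of fixed order, and for random counting workloads. For the $p$-way marginals of $d$ binary attributes, there is a threshold of order $d^{p+1}/(k\alpha\eps^2)$. Below it, no mechanism improves on the optimal DP error by more than a factor of four. Above it, all tables can be published exactly with probability $1-e^{-\Omega(d)}$. The main tool is an approximate log-convexity inequality for sums of random lattice vectors, valid with a number of summands nearly linear in the dimension.
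\end{abstract}

\section{Introduction}

Statistical agencies and data curators mostly publish counts, and the standard way to protect the people counted is \emph{differential privacy} (DP)~\cite{DMNS}. Since DP makes no use of the distribution of the data, it forces a nonzero error on even a single count, however large and diverse the population is. This raises a basic question about \emph{context-aware} privacy: how much accuracy can be gained from an assumption on the data, and when does the gain appear?

\emph{Pointwise maximal leakage} (PML)~\cite{PML} makes the question precise. Bounding the PML of each record under all product distributions is equivalent to pure DP~\cite{Rethink}, so restricting the distributions relaxes DP in a controlled way. Saeidian et al.~\cite{Hist} proposed the restriction that each record belongs to each class with probability at least $\alpha$, and analyzed the Laplace mechanism for histograms. Zhao, Saeidian and Oechtering~\cite{ZSO} treated general linear queries and showed that the leakage of the Laplace mechanism is strictly below its DP parameter. They left open the structure of optimal mechanisms, and suggested the matrix mechanism~\cite{MM} as a route to further gains.

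In this paper, we study optimal mechanisms in exactly this model. The bounds in~\cite{Hist,ZSO} do not improve with $n$, because at outcomes far in the tails the Laplace mechanism gains nothing from the randomness of the other records. A better mechanism relies on that randomness for all typical outcomes, and adds noise only rarely, to cover the atypical ones. Its error vanishes exponentially in $n$. The harder question is how large $n$ must be. Marginal tables on $d$ attributes involve $2^d$ classes, and we would like a number of records polynomial in $d$.

The idea that the data can supply its own noise goes back to noiseless and distributional privacy~\cite{Duan,Bhaskar,BGKS}; see also smoothed DP~\cite{Smoothed}. The guarantees for exact sums in that literature allow privacy to fail with some probability, whereas we bound the leakage of every outcome. Splitting a record's law into a uniform part and a remainder is the privacy blanket of~\cite{Blanket}. Rare wide noise was used to obtain pure DP for shuffled sums in~\cite{Ghazi}, and mixing with a uniform output is a known way to remove a very small failure probability~\cite{BV,Purify}. In high dimension these devices need pointwise control of the law of a random sum. For symmetric walks in continuous time, an inequality of the kind we need follows from work of Regev and Stephens-Davidowitz~\cite{RSD} and Price~\cite{Price}, but our sums are not symmetric. The general local limit theorem of Kuperberg, Lovett and Peled~\cite{KLP} gives finer information, but asks for a number of summands at least the sixth power of the dimension. For pure DP, the optimal error for marginals was found by Nikolov~\cite{Nikolov}, with lower bounds based on packing~\cite{HT}.

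\textbf{Contributions and Outline.}
First, we determine the exponent of the optimal error for every integer workload and give a mechanism attaining it (Theorem~\ref{thm:exp}). Second, we prove finite-sample upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They match up to constants for histograms, marginals and random workloads (Corollary~\ref{crl:n}). Finally, we show that for marginals the benefit of context is all or nothing (Theorem~\ref{thm:all}): it is at most a constant factor until the sampling noise of the data reaches the DP error, and beyond that point exact release is possible.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $\KL$ is relative entropy, and $*$ is convolution. The letters $c,C$ stand for positive constants that may change from line to line. They are absolute, or depend only on the parameter $K$ or $p$ when one is present.

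\subsection{Pointwise Maximal Leakage}
A database $X=(D_1,\dots,D_n)$ has entries in $[k]$, where $k\ge2$, and a mechanism $P_{Y|X}$ produces the output $Y$. The PML of record $i$ at the outcome $y$ is~\cite{PML}
\[
\ell(D_i\to y)=\log\max_{j\in[k]}\frac{f_{Y|D_i=j}(y)}{f_Y(y)},
\]
where the densities are taken with respect to any dominating measure. For $\alpha\in(0,1/k]$, let $\cQ_\alpha$ be the set of product distributions with $\bP(D_i=j)\ge\alpha$ for all $i,j$. Throughout, $\gamma:=k\alpha$.

\begin{definition}[\cite{Hist,ZSO}]
A mechanism is \emph{$(\eps,\alpha)$-private} if $\ell(D_i\to y)\le\eps$ for all $P_X\in\cQ_\alpha$, all $i\in[n]$ and almost all $y$.
\end{definition}

For $z\in[k]$, let $\pi_z$ be the law of a record that equals $z$ with probability $1-\gamma$ and is otherwise uniform on $[k]$. Every admissible law of a record is a mixture of the $\pi_z$. For nonzero $f\in\bR_+^k$, put
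\begin{equation}\label{eq:Phi}
\Phi(f)=\log\frac{\max_jf_j}{\min_z\langle\pi_z,f\rangle}=\log\frac{\max_jf_j}{\alpha\sum_jf_j+(1-\gamma)\min_jf_j}.
\end{equation}
The function $\Phi$ is scale invariant and continuous on the simplex, and $\{\Phi\le\eps\}\cup\{0\}$ is a convex cone containing the constant vectors. A mechanism is $(\eps,\alpha)$-private if and only if the \emph{likelihood vector} $(\bP(Y\in A\mid D_i=j))_j$ lies in this cone for every $i$, every event $A$, and every choice of laws $\pi_z$ for the other records.

\subsection{Differential Privacy and Laplace Mechanism}
A mechanism is $\eps$-DP if changing one entry of the database changes the probability of every event by a factor of at most $e^\eps$. Every $\eps$-DP mechanism is $(\eps,\alpha)$-private~\cite{Rethink}. The following partial converse underlies our finite-sample lower bounds.

\begin{lemma}\label{lma:dp}
For $z\in[k]^n$, draw $X$ from $\prod_i\pi_{z_i}$ and apply an $(\eps,\alpha)$-private mechanism. The resulting map from $z$ to $Y$ is $\eps$-DP.
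\end{lemma}
\begin{IEEEproof}
If $z,z'$ differ only in entry $i$, they give an event the same likelihood vector $f$ for $D_i$, and $\langle\pi_{z_i},f\rangle\le\max_jf_j\le e^\eps\langle\pi_{z_i'},f\rangle$.
\end{IEEEproof}

The Laplace mechanism adds independent Laplace noise of scale $b$ to each answer. At outcomes far in the tails its likelihood vector is proportional to $(e^{\lambda\cdot w_j})_j$, where $\lambda\in\{\pm1/b\}^m$ and the $w_j$ are the workload columns defined next~\cite{ZSO}. The leakage at these outcomes does not depend on $n$.

\subsection{Linear Queries}
A workload $W\in\bR^{m\times k}$ with columns $w_1,\dots,w_k$, not all equal, has the answer $q(x)=\sum_iw_{x_i}$. It is a \emph{counting workload} if its entries are $0$ or $1$. We study
\[
\delta_n^*=\inf\max_{x}\bP\big(Y\ne q(x)\mid X=x\big),\qquad
\err_n^2=\inf\max_x\tfrac1m\E\big[\|Y-q(x)\|_2^2\mid X=x\big],
\]
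with infima over all $(\eps,\alpha)$-private mechanisms. We define $\err_n^{\rm DP}$ likewise for $\eps$-DP mechanisms.

The \emph{histogram} is the workload $W=I_k$. The \emph{$p$-way marginals} have classes $\{0,1\}^d$, so that $k=2^d$, and count all $2^p$ cells of the table of every set of $p$ attributes.

Let $\bar w$ be the average column, $\cS=\{w_j-w_{j'}:j,j'\in[k]\}$, and $V$ the difference of two independent uniform columns. Put $\Sigma=\E VV^\top$, $\|\xi\|^2=\xi^\top\Sigma\xi$ and $\|s\|_*^2=s^\top\Sigma^{+}s$, where $\Sigma^+$ is the pseudoinverse. The \emph{leverage} of $W$ and the \emph{effective sample size} are
\[
L=\max_{s\in\cS}\|s\|_*^2,\qquad \bar n=\frac{\gamma\eps^2n}{L}.
\]
We have $\operatorname{rank}\Sigma=\E\|V\|_*^2\le L$. Also $L\le k$, because $(\xi\cdot s)^2\le2\sum_j(\xi\cdot(w_j-\bar w))^2=k\|\xi\|^2$. The histogram has $L=k$.

\section{Optimal Linear Query Release under Pointwise Maximal Leakage}
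In this section, we first fix the workload and let $n$ grow. We then turn to bounds that are uniform in the size of the workload.

\subsection{Theoretical Analysis}
Let $\Theta$ be the closure of the set of probability vectors proportional to $(e^{\lambda\cdot w_j})_j$, $\lambda\in\bR^m$. For $\theta\in\Theta$, let $\pi_z^\theta$ be the probability vector proportional to $(\pi_z(j)\theta_j)_j$. Define
\begin{equation}\label{eq:E}
E(\eps)=\inf\big\{\KL(\pi_z^\theta\,\|\,\pi_z):\ z\in[k],\ \theta\in\Theta,\ \Phi(\theta)>\eps\big\},
\end{equation}
with $\inf\emptyset=\infty$. By compactness, $E(\eps)>0$ for all $\eps>0$.

\begin{theorem}\label{thm:exp}
Fix $W\in\bZ^{m\times k}$, $\alpha\in(0,1/k]$, and $\eps>0$ different from the values $\log\frac1{j\alpha}$, $j\in[k-1]$. Then
\[
\lim_{n\to\infty}-\tfrac1n\log\delta_n^*=\lim_{n\to\infty}-\tfrac1n\log\err_n^2=E(\eps).
\]
The exponent is attained by a mechanism that outputs $q(x)$ with probability $1-\delta$, and a uniformly random attainable answer otherwise.
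\end{theorem}
\begin{IEEEproof}
Rounding the output gives $\delta_n^*\le4m\,\err_n^2$, and clipping it gives $\err_n^2=O(n^2\delta_n^*)$. So we consider only $\delta_n^*$.

\emph{Achievability.} The set $\cR$ of attainable answers has at most $(n+1)^k$ elements. Fix $\eps'\in(0,\eps)$, laws $\pi_{z_i}$ for the records $i\ge2$, and $y\in\cR$. Let $g_j=\bP(q(X)=y\mid D_1=j)$. The likelihood vector of $y$ is $f=(1-\delta)g+(\delta/|\cR|)\mathbf 1$. Take $\theta$ from Lemma~\ref{lma:types}(i) in Appendix~\ref{app:exp}. If $\Phi(\theta)\le\eps'$, then for large $n$ we have $\Phi(g)\le\eps$, and hence $\Phi(f)\le\eps$. Otherwise $\|g\|_1\le\tau_n:=e^{-nE(\eps')+o(n)}$, and the choice $\delta=|\cR|\tau_n/(e^\eps-1)$ gives $\max_j f_j\le e^\eps\min_j f_j$. Thus $\delta_n^*\le e^{-nE(\eps')+o(n)}$.

It remains to show that $E(\eps')\to E(\eps)$ as $\eps'\uparrow\eps$. By compactness, it suffices that every $\theta\in\Theta$ with $\Phi(\theta)=\eps$ is a limit of points of $\Theta$ with $\Phi>\eps$. The nonzero entries of such a $\theta$ are not all equal, since otherwise $\Phi(\theta)$ would be $0$ or an excluded value. For $u>1$, the normalized vector $(\theta_j^u)_j$ lies in $\Theta$, and by~\eqref{eq:Phi} it has $\Phi>\eps$. Now let $u\downarrow1$.

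\emph{Converse.} By continuity, we may restrict~\eqref{eq:E} to vectors $\theta\propto(e^{\lambda\cdot w_j})_j$. Fix such a $\theta$ with $\Phi(\theta)>\eps$, fix $z$, and take $y$ and $g$ as in Lemma~\ref{lma:types}(ii). If a mechanism errs with probability at most $\delta$, the likelihood vector $f$ of the event $\{Y=y\}$ satisfies $\|f-g\|_\infty\le\delta$. Since $g/\|g\|_1\to\theta$, there is a constant $\beta>0$ such that, for large $n$, the bound $\delta\le\beta\|g\|_1$ would force $\Phi(f)>\eps$. Therefore $\delta_n^*\ge\beta\|g\|_1\ge\exp(-n\KL(\pi_z^\theta\|\pi_z)-o(n))$.
\end{IEEEproof}

Theorem~\ref{thm:exp} does not say when the decay begins. To obtain a bound governed by $L$ and not by $k$, we need a condition on the workload. Let $\Lambda$ be the lattice generated by $\cS$, let $\Lambda^*=\{\xi:\xi\cdot s\in\bZ\text{ for all }s\in\cS\}$, and let $\psi(\xi)=\E\sin^2(\pi\xi\cdot V)$.

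\begin{definition}\label{def:reg}
Let $K\ge1$. A counting workload with invertible $\Sigma$ is \emph{$K$-regular} if, for all $\xi\in\bR^m$,
\[
\text{(R1)}\quad\E(\xi\cdot V)^4\le K\|\xi\|^4,\qquad\qquad
\text{(R2)}\quad\psi(\xi)\ge K^{-1}\min\{1,\dist(\xi,\Lambda^*)^2\},
\]
where distance is measured in $\|\cdot\|$.
\end{definition}

Condition (R1) says that no combination of queries is carried by a few classes. Condition (R2) says that the columns have no approximate periodicity other than that of $\Lambda$.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1/k]$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. Then $\delta_n^*\le\delta$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $W$ is any real workload and $\alpha\eps^2n\ge C\log\frac1{\alpha\delta}$;
\item $W$ is $K$-regular, $\bar n\ge C\log\frac1{\alpha\delta}$, and $\gamma n\ge CL\log^3(2L)$.
\end{enumerate}
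\end{theorem}
\begin{IEEEproof}
Every answer is a function of the histogram, so in (i) we may take $W=I_k$. Then in both cases $m\le L\le k$ and $\bar n\ge C\log\frac1{\alpha\delta}$. Set
\[
\eta=\delta/2,\qquad t_0=\gamma(n-1)/2,\qquad h=\lfloor\eps t_0/(1000L)\rfloor,\qquad \cR=\{0,\dots,n\}^m .
\]
Let $\rho$ be the law of $hV+V'$, where $V'$ is an independent copy of $V$, and let $\zeta=(1-\eta)\sum_{j\ge0}\eta^j\rho^{*j}$. The mechanism has three steps.
\begin{enumerate}
\item Compute $q(x)+N$ with $N\sim\zeta$. In words, add a geometric number of long random jumps.
\item If the result is outside $\cR$, replace it by $0$.
\item With probability $\eta$, replace the result by a uniform element of $\cR$.
\end{enumerate}
The output is $q(x)$ with probability at least $1-\delta$.

Let $\nu_t$ be the law of a sum of $t$ independent uniform columns. Lemma~\ref{lma:ascent} in Appendix~\ref{app:upper} shows that wherever $\nu_t$ is steep, a single jump reaches a far more likely point, unless $\nu_t$ is negligible there. Precisely, for $t\ge t_0$, $s\in\cS$ and all $y$,
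\begin{equation}\label{eq:ascent}
\nu_t(y)\le e^{\eps/2}\nu_t(y-s)+\tfrac\eps2e^{-h\eps/8}\max_{s'\in\cS}\nu_t(y+hs')+\min\{\nu_t(y),e^{-ct_0}\}.
\end{equation}
Since $\cS=-\cS$, we have $\nu_t(y+hs')\le k^4(\nu_t*\rho)(y-s)$. Since $h\eps\ge c\bar n$, we have $k^4e^{-h\eps/8}\le\eta$. Now convolve~\eqref{eq:ascent} with $\zeta$, and use $\eta\,\rho*\zeta\le\zeta$ and $e^{\eps/2}+\eps/2\le e^\eps$. We get
\begin{equation}\label{eq:almost}
(\nu_t*\zeta)(y)\le e^\eps(\nu_t*\zeta)(y-s)+\iota(y),\qquad \iota\ge0,\quad\sum_y\iota(y)\le|\cR|e^{-ct_0}.
\end{equation}

Fix $i$ and $P_X\in\cQ_\alpha$. Each record other than $D_i$ is uniform with probability $\gamma$ and follows some other law otherwise. The number $t$ of uniform records is below $t_0$ with probability at most $e^{-t_0/4}$. Condition on which records are uniform and on the values of the rest, apply~\eqref{eq:almost} with $s=w_{r'}-w_r$, and average. The output $Y'$ of step 2 then satisfies
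\[
\bP(Y'=y\mid D_i=r)\le e^\eps\,\bP(Y'=y\mid D_i=r')+\tau,\qquad \tau=|\cR|e^{-ct_0}+e^{-t_0/4}.
\]
Put $\beta=\gamma n/L\ge C\eps^{-2}\log\frac1{\alpha\delta}$. Then $\log|\cR|\le L\log(2\beta/\alpha)$ and $t_0\ge L\beta/4$, so $\tau\le\eps\eta/|\cR|$ when $C$ is large. Step 3 adds $\eta/|\cR|$ to every probability, which absorbs $\tau$:
\begin{equation}\label{eq:twosided}
\bP(Y=y\mid D_i=r)\le e^\eps\,\bP(Y=y\mid D_i=r')\qquad\text{for all }y,r,r'.
\end{equation}
Averaging over $r'$ gives $\ell(D_i\to y)\le\eps$.
\end{IEEEproof}

The next result shows that $\bar n$ is the right scale for every workload. Call $M$ columns \emph{$K$-separated} if they and $\bar w$ are pairwise at distance at least $\sqrt{L/K}$ in $\|\cdot\|_*$. By the triangle inequality, every workload has a $4$-separated column.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/2$ and $\eps\le1$, and suppose $W$ has $M\ge1$ columns that are $K$-separated. If $n\ge C/\eps$ and $L\ge C\eps$, then
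\[
\delta_n^*\ge\tfrac18\min\big\{1,\;Me^{-C(1+\bar n)}\big\}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Let $n^*$ be the least integer such that $\delta_n^*\le\delta$ for all $n\ge n^*$. We write $\asymp$ for equality up to constant factors.

\begin{corollary}\label{crl:n}
Let $k\ge C$, $1/k\le\gamma\le1/2$, $\eps\le1$ and $\delta\le1/10$.
\begin{enumerate}[label=(\roman*)]
\item For the histogram, $n^*\asymp\log(k/\delta)/(\alpha\eps^2)$.
\item For the $p$-way marginals, $n^*\asymp d^p\big(d+\log(1/\delta)\big)/(\gamma\eps^2)$.
\item If $e^{\log^3m}\le k\le2^m$, then for all but a fraction $o(1)$ of the workloads in $\{0,1\}^{m\times k}$, as $m\to\infty$, we have $n^*\asymp m\log(k/\delta)/(\gamma\eps^2)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:crl}.
\end{IEEEproof}

For marginals, the same threshold separates the range where context hardly helps from the range where it removes the noise.

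\begin{theorem}\label{thm:all}
Consider the $p$-way marginals with $d\ge C$, $2^{-d}\le\gamma\le1/2$ and $\eps\le1$. Let $n_0=d^{p+1}/(\gamma\eps^2)$.
\begin{enumerate}[label=(\roman*)]
\item If $d/\eps\le n\le cn_0$, then
\[
\err_n^{\rm DP}\ge\err_n\ge\tfrac14\err_n^{\rm DP}\ge c\min\big\{\sqrt{nd/\eps},\;d^{(p+1)/2}/\eps\big\}.
\]
\item If $n\ge Cn_0$, then $e^{-Cdn/n_0}\le\delta_n^*\le e^{-cdn/n_0}$ and $\err_n\le ne^{-cdn/n_0}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply an $(\eps,\alpha)$-private mechanism as in Lemma~\ref{lma:dp}, and output $(Y-\gamma n\bar w)/(1-\gamma)$. This is $\eps$-DP in $z$. The vector $q(X)$ has mean $(1-\gamma)q(z)+\gamma n\bar w$, and each of its coordinates has variance at most $\gamma n$. So for every counting workload with $\gamma\le1/2$,
\begin{equation}\label{eq:compare}
\err_n\le\err_n^{\rm DP}\le2\,\err_n+2\sqrt{\gamma n}.
\end{equation}
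Lemma~\ref{lma:pack} in Appendix~\ref{app:pack} gives the last inequality of (i). For large $d$ and $n\le cn_0$ it implies $\err_n^{\rm DP}\ge4\sqrt{\gamma n}$, and~\eqref{eq:compare} gives the rest of (i).

By Appendix~\ref{app:crl}, exact release of the marginals is equivalent to that of a $C$-regular workload with $L\asymp d^p$, so that $\bar n\asymp dn/n_0$. Also $\log(1/\alpha)\le2d$. Theorem~\ref{thm:upper}(ii) with $\delta=e^{-c\bar n}$ and Theorem~\ref{thm:lower} give the bounds on $\delta_n^*$. Clipping each answer to $[0,n]$ gives $\err_n\le n\sqrt{\delta_n^*}$.
\end{IEEEproof}

\begin{remark}
The results have the following further properties.
\begin{enumerate}[label=(\roman*)]
\item The parameter $\delta$ concerns accuracy only. Privacy holds at every outcome, and the mechanism of Theorem~\ref{thm:upper} even satisfies the two-sided bound~\eqref{eq:twosided}.
\item The lower bounds use accuracy only on average over priors in $\cQ_\alpha$, while the upper bounds hold for every database. The results are therefore the same under both notions of error.
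\item The mechanisms are not $\eps$-DP. Their guarantee rests on the assumption $P_X\in\cQ_\alpha$ and covers one release. Several workloads on the same data must be treated as a single workload.
\end{enumerate}
\end{remark}

\subsection{Numerical Evaluations}
For a single count, $W=[1,\,0]$ and~\eqref{eq:E} has a closed form. If $\eps<\log(1/\alpha)$, then $\Phi(\theta)=\eps$ exactly when the smaller entry of $\theta$ is $\varrho=(e^{-\eps}-\alpha)/(1-\alpha)$ times the larger. Writing $\mathrm{kl}$ for binary relative entropy,
\[
E(\eps)=\min\Big\{\mathrm{kl}(\alpha e^\eps\,\|\,\alpha),\ \mathrm{kl}\Big(\frac{\alpha\varrho}{1-\alpha+\alpha\varrho}\,\Big\|\,\alpha\Big)\Big\}.
\]
Take $\alpha=0.1$ and $\eps=1$. The Laplace mechanism has mean squared error $2$ under DP. Under PML it needs $b\ge1/\log(1/\varrho)$, so its mean squared error is at least $1.36$ for every $n$. In contrast, $E(1)\approx0.034$. Asymptotically, every $68$ additional records divide the optimal mean squared error by ten.

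\section{Conclusions and Future Work}
We characterized the optimal accuracy of linear queries under PML when class probabilities are bounded below. For every integer workload, the optimal error decays exponentially in the number of records, with an explicit exponent. For histograms, marginals and random counting workloads, we found the number of records needed for exact release up to constant factors.

Two questions remain. Our constants are not optimized, and practical parameter choices will need sharper ones. Moreover, the order of $n^*$ is open for general workloads. Theorem~\ref{thm:upper} may be applied to any regular workload from which the target answers can be computed, much as the matrix mechanism answers a strategy matrix. We do not know how far the best such strategy can be from optimal.

\appendices
\section{Auxiliary Lemma for Proof of Theorem~\ref{thm:exp}}\label{app:exp}
The following is a uniform version of the Gibbs conditioning principle.

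\begin{lemma}\label{lma:types}
Fix an integer workload and $\alpha$. Let $D_i\sim\pi_{z_i}$ independently for $i\ge2$, let $y$ be an attainable answer, and let $g_j=\bP(q(X)=y\mid D_1=j)$.
\begin{enumerate}[label=(\roman*)]
\item There is $\theta\in\Theta$ such that $g/\|g\|_1=\theta+o(1)$ and $\|g\|_1\le\exp(-n\min_z\KL(\pi_z^\theta\|\pi_z)+o(n))$. The error terms are uniform in $y$ and the $z_i$.
\item Fix $z$ and $\theta\propto(e^{\lambda\cdot w_j})_j$. Let all $z_i=z$, and let $y=q(x)$ for databases $x$ whose empirical distributions tend to $\pi_z^\theta$. Then $g/\|g\|_1\to\theta$ and $\|g\|_1=\exp(-n\KL(\pi_z^\theta\|\pi_z)+o(n))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The vector $g$ does not depend on the law of $D_1$. We give $D_1$ the law $\pi_{z_1}$, where $z_1$ is a most frequent value among $z_2,\dots,z_n$. Let $\beta_z$ be the fraction of indices with $z_i=z$, so that $\beta_{z_1}\ge1/k$, and let $\mu(z,j)=\beta_z\pi_z(j)$. Let $\mathcal P$ be the polytope of distributions $u$ on $[k]^2$ with first marginal $\beta$ and $\sum_{z,j}u(z,j)w_j=y/n$. The event $q(X)=y$ says that the type of the pairs $(z_i,D_i)$ lies in $\mathcal P$. Each type $u\in\mathcal P$ has probability $\exp(-n\KL(u\|\mu)+O(\log n))$.

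Let $u^*$ minimize $\KL(u\|\mu)$ over $\mathcal P$. By~\cite[Ch.~3]{CS}, $u^*$ lies in the closure of the exponential family through $\mu$ generated by the constraints, and
\begin{equation}\label{eq:pyth}
\KL(u\|\mu)=\KL(u\|u^*)+\KL(u^*\|\mu)\qquad\text{for all }u\in\mathcal P.
\end{equation}
The first fact means that $u^*(z,j)=\beta_z\pi_z^\theta(j)$ for some $\theta\in\Theta$.

Since $y$ is attainable, $\mathcal P$ contains a type $u^0$. The vector $n(u^*-u^0)$ lies in the kernel of a fixed integer matrix. Hence it is a nonnegative combination of at most $k^2$ primitive integer kernel vectors of minimal support, each conforming to it in sign~\cite{Rock}. Rounding the coefficients down produces a type in $\mathcal P$ within $O(1/n)$ of $u^*$.

With $\beta$ taken as the first marginal of $u$, the function $\KL(u\|\mu)$ is uniformly continuous in $u$. There are polynomially many types, so $\bP(q(X)=y)=\exp(-n\KL(u^*\|\mu)+o(n))$. By~\eqref{eq:pyth} and Pinsker's inequality, given $q(X)=y$ the type is within $o(1)$ of $u^*$ with probability $1-o(1)$. The records with $z_i=z_1$ are exchangeable, so the posterior of $D_1$ is $\pi_{z_1}^\theta+o(1)$. This posterior is proportional to $(\pi_{z_1}(j)g_j)_j$, and $\alpha\|g\|_1\le\bP(q(X)=y)\le\|g\|_1$. This proves (i).

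In (ii), identify $u$ with its only nonzero row. The difference $\KL(u\|\pi_z)-\KL(u\|\pi_z^\theta)$ is constant on $\mathcal P$. So $u^*$ also minimizes $\KL(u\|\pi_z^\theta)$, and this minimum tends to zero. Hence $u^*\to\pi_z^\theta$, and the claim follows from the estimates above.
\end{IEEEproof}

\section{Auxiliary Lemmas for Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}[Approximate log-convexity]\label{lma:convex}
Let $W$ be $K$-regular and $t\ge CL\log^3(2L)$. For every $s\in\cS$ and every $y$ with $\nu_t(y)>e^{-ct}$,
\[
\nu_t(y+s)\,\nu_t(y-s)\ge e^{-250L/t}\,\nu_t(y)^2 .
\]
\end{lemma}

The proof passes to the sum and difference of two copies, as in~\cite{RSD}. This reduces the behavior of $\nu_t$ at an arbitrary point to that of a sum with random signs at the origin. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $v_1,\dots,v_t\in\bR^m$ are independent with $\E v_iv_i^\top=I_m$ and $\|v_i\|_2^2\le L$, then for $u\in[0,1]$ we have $\bP(\|\sum_i v_iv_i^\top\|_{\rm op}\ge(1+u)t)\le me^{-u^2t/(3L)}$~\cite{Tropp}.
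\item A sum of $t$ independent nonnegative variables with second moments at most $K$ falls below its mean by $u$ with probability at most $e^{-u^2/(2Kt)}$~\cite{BLM}.
\item If a set has product measure at least $1/2$ in $t$ coordinates, then a random point is at Hamming distance more than $\beta t$ from it with probability at most $2e^{-\beta^2t/2}$~\cite{BLM}.
\item If $\xi$ has an even density $e^{-U}$ on a bounded convex set and $\nabla^2U\succeq tI_m$, then $\E(\xi\cdot u)^2\le\|u\|_2^2/t$ and $\bP(\xi\cdot u\ge a)\le e^{-ta^2/(2\|u\|_2^2)}$ for $a\ge0$. This is the variance inequality of~\cite{BL}, applied to the density and to its exponential tilts.
\end{enumerate}

\begin{IEEEproof}
Change coordinates so that $\Sigma=I_m$. Both norms are then Euclidean. The hypothesis lets us take $t/(L\log^3t)$ as large as we wish. We will choose a constant $C_1$, then a small $r_0>0$, both depending only on $K$, and we set $\beta=r_0^2/(24K)$. Let $v_1,\dots,v_t$ be independent copies of $V$, and write $A_I=\sum_{i\in I}v_iv_i^\top$.

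\emph{Step 1: two properties of the sample.} We claim that with probability at least $1/2$,
\begin{equation}\label{eq:P1}
\|A_I\|_{\rm op}\le C_1\big(\sqrt{t|I|}+\sqrt{tL\log t}\big)
\end{equation}
for all $I\subseteq[t]$. By (F1), $\|A_{[t]}\|_{\rm op}\le t+C\sqrt{tL\log t}$ with probability at least $3/4$. For a unit vector $\xi$ and $j\in[t]$, put $T_i=\min\{(\xi\cdot v_i)^2,\sqrt{t/j}\}$. By (R1), $\E T_i^2\le K$ and $\E T_i\ge1-K\sqrt{j/t}$. Apply (F2) and a union bound over $j$ and a $t^{-2}$-net of the sphere with at most $(3t^2)^m$ points. With probability at least $3/4$ we get
\[
\sum_iT_i\ge t-K\sqrt{tj}-C\sqrt{tm\log t}\qquad\text{for all $\xi$ and $j$},
\]
since passing from the net to the sphere changes the sum by at most $2$. For $|I|=j$ we have $\xi^\top A_I\xi\le\sqrt{tj}+\xi^\top A_{[t]}\xi-\sum_iT_i$, and~\eqref{eq:P1} follows.

By (F3), with probability at least $1-e^{-ct}$ the sample agrees with one satisfying~\eqref{eq:P1} in at least $(1-\beta)t$ positions. In that case fix such a set of positions $G=G(v_1,\dots,v_t)$, so that~\eqref{eq:P1} holds for all $I\subseteq G$. Otherwise put $G=\emptyset$.

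Next, let $J_0$ be an independent uniformly random subset of $[t]$. In the original coordinates, $\sin^2(\pi\xi\cdot v_i)$ is $\bZ^m$-periodic in $\xi$ and $\pi m$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a grid of $(Cm/\beta)^m$ points. With probability at least $1-e^{-ct}$, we get $\sum_{i\in J_0}\sin^2(\pi\xi\cdot v_i)\ge t\psi(\xi)/2-\beta t$ for all $\xi$.

Call the sample and $J_0$ \emph{good} if both of these events occur. In that case $J=J_0\cap G$ satisfies
\begin{equation}\label{eq:P2}
\sum_{i\in J}\sin^2(\pi\xi\cdot v_i)\ge\tfrac t2\psi(\xi)-2\beta t\qquad\text{for all }\xi.
\end{equation}

\emph{Step 2: random signs at the origin.} Fix a good sample and $J_0$. Let $\phi_J$ be the law of $\frac12\sum_{i\in J}\pm v_i$ with independent uniform signs. We claim that
\begin{equation}\label{eq:center}
\phi_J(s)\ge(1-56L/t)\,\phi_J(0)-3e^{-ct}.
\end{equation}
We may assume $\phi_J(0)>0$, in which case $\phi_J$ is supported on $\Lambda$. Let $\mathcal V$ be the Voronoi cell of $\Lambda^*$. For $u\in\Lambda$, Fourier inversion gives
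\begin{equation}\label{eq:fourier}
|\mathcal V|\,\phi_J(u)=\int_{\mathcal V}\cos(2\pi\xi\cdot u)\prod_{i\in J}\cos(\pi\xi\cdot v_i)\,d\xi .
\end{equation}
Let $\mathcal B=\{\xi\in\mathcal V:\|\xi\|\le r_0\}$. On $\mathcal V\setminus\mathcal B$, (R2) and~\eqref{eq:P2} give $\sum_{i\in J}\sin^2(\pi\xi\cdot v_i)\ge r_0^2t/(4K)$. So there the product in~\eqref{eq:fourier} is at most $e^{-ct}$ in absolute value.

For $\xi\in\mathcal B$, let $I(\xi)=\{i\in J:|\xi\cdot v_i|\ge1/2\}$. By~\eqref{eq:P1},
\[
|I(\xi)|\le4r_0^2\|A_J\|_{\rm op}\le j_0:=8C_1r_0^2t .
\]
Take $r_0$ so small that $j_0$ and $2\beta t$ are at most $t/(24K)$. For $J'\subseteq J$ with $|J\setminus J'|\le j_0$, define
\[
\mathcal B_{J'}=\{\xi\in\mathcal B:|\xi\cdot v_i|<\tfrac12\text{ for all }i\in J'\},\qquad F_{J'}=\int_{\mathcal B_{J'}}\prod_{i\in J'}\cos(\pi\xi\cdot v_i)\,d\xi,
\]
and let $\mu_{J'}$ be the probability measure obtained by normalizing this integrand on the convex set $\mathcal B_{J'}$.

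By (R1) and $\sin^2a\ge a^2-a^4/3$,
\begin{equation}\label{eq:small}
\psi(\xi)\ge\tfrac23\pi^2\|\xi\|^2\qquad\text{whenever }\pi^2\|\xi\|^2\le1/K.
\end{equation}
At $\pi^2\|\xi\|^2=1/K$, \eqref{eq:P2} therefore gives $\pi^2\xi^\top A_{J'}\xi\ge t/(3K)-t/(12K)=t/(4K)$. Thus $A_{J'}\succeq(t/4)I_m$. Since $(-\log\cos)''\ge1$, fact (F4) applies to $\mu_{J'}$. This has two consequences.

First, $\cos(\pi a)\mathbf 1\{|a|<1/2\}\ge1-\pi^2a^2/2$ for all $a$. So for $i\in J\setminus J'$ we have $F_{J'\cup\{i\}}/F_{J'}\ge1-\pi^2L/(2t)\ge1/2$. Hence $F_{J\setminus I}\le2^{|I|}F_J$ whenever $|I|\le j_0$.

Second, suppose $|\xi\cdot v_i|\ge1/2$ for all $i\in I$. Then $\xi\cdot\sum_{i\in I}\pm v_i\ge|I|/2$ for some choice of signs, and $\|\sum_{i\in I}\pm v_i\|^2\le|I|\,\|A_I\|_{\rm op}$. So this event has $\mu_{J\setminus I}$-probability at most $2^{|I|}\exp(-t|I|/(8\|A_I\|_{\rm op}))$.

Split $\mathcal B\setminus\mathcal B_J$ according to the set $I(\xi)$, and bound the factors with $i\in I(\xi)$ by $1$. With $\binom tj\le(et/j)^j$ and~\eqref{eq:P1}, we obtain
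\[
\int_{\mathcal B\setminus\mathcal B_J}\prod_{i\in J}|\cos(\pi\xi\cdot v_i)|\,d\xi\le F_J\sum_{1\le j\le j_0}\left[\frac{4et}{j}\exp\Big(-\frac1{16C_1}\min\Big\{\sqrt{\frac tj},\sqrt{\frac t{L\log t}}\Big\}\Big)\right]^j .
\]
When $r_0$ is small and $t/(L\log^3t)$ is large, the exponential is at most $(j/t)^2/(4e)$ for all $j\le j_0$. The sum is then at most $\sum_{j\le t/2}(j/t)^j\le4/t$.

On $\mathcal B_J$, use $1-\cos(2\pi\xi\cdot s)\le2\pi^2(\xi\cdot s)^2$ and (F4). Adding the three regions in~\eqref{eq:fourier} gives
\[
\phi_J(0)-\phi_J(s)\le\frac{2\pi^2L+8}{t}\,\frac{F_J}{|\mathcal V|}+2e^{-ct},\qquad
\phi_J(0)\ge\Big(1-\frac4t\Big)\frac{F_J}{|\mathcal V|}-e^{-ct}.
\]
These two bounds imply~\eqref{eq:center}.

\emph{Step 3: pairing.} Draw $t$ independent pairs of independent uniform columns, with differences $v_i$. Let independent fair bits $e_i$ select one column from each pair. The sum $B$ of the selected columns has law $\nu_t$. Let $\omega$ consist of all the pairs and the bits $e_i$ with $i\notin G$, and let $\nu_\omega$ be the law of $B$ given $\omega$.

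Draw fresh bits $e_i'$, $i\in[t]$, and form $B'$ using $e_i'$ for $i\in G$ and $e_i$ elsewhere. Given $\omega$, the sums $B$ and $B'$ are independent with law $\nu_\omega$. The set $J_0=\{i:e_i\ne e_i'\}$ is uniform and independent of the pairs and of the bits $e_i$. Given the pairs, $J_0$, and the bits $e_i$ outside $J=J_0\cap G$, the sum $B+B'$ is fixed and $(B-B')/2$ has law $\phi_J$. Therefore, for every $u\in\Lambda$,
\[
\nu_\omega(y+u)\,\nu_\omega(y-u)=\E\big[\mathbf 1\{B+B'=2y\}\,\phi_J(u)\mid\omega\big].
\]
Comparing $u=s$ with $u=0$ and using~\eqref{eq:center},
\[
\nu_\omega(y+s)\,\nu_\omega(y-s)\ge(1-56L/t)\,\nu_\omega(y)^2-\tau_\omega,\qquad \tau_\omega=3e^{-ct}+\bP(\text{not good}\mid\omega).
\]
Take square roots, average over $\omega$, and apply the Cauchy--Schwarz inequality:
\[
\sqrt{\nu_t(y+s)\nu_t(y-s)}\ge\E\sqrt{\nu_\omega(y+s)\nu_\omega(y-s)}\ge(1-56L/t)\,\nu_t(y)-\sqrt{\E\tau_\omega}.
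\]
By Step 1, $\sqrt{\E\tau_\omega}\le e^{-c't}$ for some $c'>0$ depending only on $K$. If $\nu_t(y)>e^{-c't/2}$, the right side is at least $(1-57L/t)\nu_t(y)\ge e^{-125L/t}\nu_t(y)$.
\end{IEEEproof}

\begin{lemma}\label{lma:ascent}
Inequality~\eqref{eq:ascent} holds in both cases of Theorem~\ref{thm:upper}.
\end{lemma}
\begin{IEEEproof}
Write $\nu=\nu_t$. We may assume $\nu(y)>e^{-ct_0}$ and $\nu(y)>e^{\eps/2}\nu(y-s)$. It suffices to find $u\ge\eps/4$ and $s'\in\cS$ with
\begin{equation}\label{eq:climb}
\nu(y)-\nu(y-s)\le u\,\nu(y),\qquad\nu(y+hs')\ge e^{hu/2}\nu(y).
\end{equation}
Indeed, $h\eps\ge8$, so $ue^{-hu/2}$ is decreasing for $u\ge\eps/4$ and is at most $\frac\eps4e^{-h\eps/8}$ there.

For a regular workload, Lemma~\ref{lma:convex} shows that $\nu(y-s)>0$. Take $u=\log(\nu(y)/\nu(y-s))>\eps/2$ and $s'=s$. We have $250Lh/t\le\eps/4\le u/2$. By induction on $j\le h$, Lemma~\ref{lma:convex} gives
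\[
\frac{\nu(y+js)}{\nu(y+(j-1)s)}\ge e^{u-250Lj/t}\ge e^{u/2}.
\]
The lemma applies at each step because the values increase. This proves~\eqref{eq:climb}.

For the histogram, $\nu(y)=t!\,k^{-t}/\prod_jy_j!$, and $s=w_{r'}-w_r$ gives $\nu(y-s)/\nu(y)=y_{r'}/(y_r+1)$. Let $y_a$ and $y_{a'}$ be a largest and a smallest coordinate. Put $H=y_a+1\ge t/k$ and $u=1-y_{a'}/H$. The first part of~\eqref{eq:climb} holds, and so $u\ge1-e^{-\eps/2}\ge\eps/4$. Hence $h\le uH/4$, and in particular $a\ne a'$. With $s'=w_{a'}-w_a$,
\[
\frac{\nu(y+hs')}{\nu(y)}=\prod_{j=1}^h\frac{H-j}{(1-u)H+j}\ge\Big(\frac{1-u/4}{1-3u/4}\Big)^h\ge e^{hu/2}.
\]
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\kappa=\lceil C_1(1+\bar n)/\eps\rceil$, where $C_1$ is large in terms of $K$. The hypotheses ensure $\kappa\le n$. Keep $M'=\min\{M,\lfloor e^{\eps\kappa}\rfloor\}$ of the separated columns and label them $1,\dots,M'$. Put $u_a=w_a-\bar w$ and $u_0=0$. Define the seminorm
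\[
|v|=\max_{0\le a,a'\le M'}(u_a-u_{a'})^\top\Sigma^+v .
\]
Then $|u_a-u_{a'}|\ge L/K$ for $a\ne a'$, and $|u_a|\le L$. Since $\gamma\le1/2$, the sets $A_a=\{v:|v-(1-\gamma)\kappa u_a|<\kappa L/(4K)\}$, $0\le a\le M'$, are disjoint.

Draw $z\in[k]^n$ uniformly. Under $\bP_0$, draw $X$ from $\prod_i\pi_{z_i}$. Under $\bP_a$, first replace $z_1,\dots,z_\kappa$ by $a$. Put
\[
\Delta=q(X)-\kappa\bar w-\sum_{i>\kappa}w_{z_i}.
\]
Under $\bP_a$, let $\kappa'\sim\mathrm{Bin}(\kappa,1-\gamma)$ be the number of the first $\kappa$ records that are not resampled. Given this set of records, $\Delta-\kappa'u_a$ is a sum of independent centered vectors. Under $\bP_0$ the same is true of $\Delta$. For each linear functional in the definition of $|\cdot|$, the summands are bounded by $L$ and have total variance at most $(\kappa+\gamma n)L$.

Apply Chernoff's bound with parameter $A\eps/L$, where $A=48K$, using $e^x\le1+x+x^2e^{|x|}$. Each functional of the sum is at least $\kappa L/(8K)$ with probability at most
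\[
\exp\big(-6\eps\kappa+A^2e^A(\eps^2\kappa/L+\bar n)\big)\le e^{-4\eps\kappa}.
\]
There are at most $4M'^2$ functionals. By Chebyshev's inequality, $|\kappa'-(1-\gamma)\kappa|\le2\sqrt\kappa\le\kappa/(8K)$ with probability at least $15/16$. Therefore
\[
\bP_0(\Delta\notin A_0)\le4M'^2e^{-4\eps\kappa}\le\tfrac14M'e^{-\eps\kappa},\qquad\bP_a(\Delta\in A_a)\ge\tfrac34\quad(a\ge1).
\]

Now take an $(\eps,\alpha)$-private mechanism that errs with probability at most $\delta\le1/4$. Define $\hat\Delta$ like $\Delta$, with $Y$ in place of $q(X)$. Apply Lemma~\ref{lma:dp} $\kappa$ times for each fixed $z$ and average, to get $\bP_0(\hat\Delta\in A_a)\ge e^{-\eps\kappa}\bP_a(\hat\Delta\in A_a)\ge e^{-\eps\kappa}/2$. Summing over $a\ge1$,
\[
\tfrac12M'e^{-\eps\kappa}\le\bP_0(\hat\Delta\notin A_0)\le\delta+\tfrac14M'e^{-\eps\kappa}.
\]
Thus $\delta\ge\frac14M'e^{-\eps\kappa}\ge\frac18\min\{1,Me^{-\eps\kappa}\}$, and $\eps\kappa\le2C_1(1+\bar n)$.

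\section{Proof of Corollary~\ref{crl:n}}\label{app:crl}
We show that each workload has $k^c$ columns that are $C$-separated, that $L\asymp k$, $d^p$ and $m$ respectively, and that the last two may be taken $C$-regular. Since $\log(1/\alpha)\le2\log k$, Theorem~\ref{thm:upper} then gives $n^*\le CL\log(k/\delta)/(\gamma\eps^2)$. Theorem~\ref{thm:lower} gives $\delta_n^*>\delta$ when $\bar n$ is a small constant multiple of $\log(k/\delta)$, which is the matching lower bound. We use the Gilbert--Varshamov bound: $\{0,1\}^l$ contains at least $e^{l/8}$ points at pairwise Hamming distance at least $l/4$.

\emph{Histogram.} Here $\|w_a-w_{a'}\|_*^2=k$ for $a\ne a'$ and $\|w_a-\bar w\|_*^2=(k-1)/2$. So all $k$ columns are $4$-separated.

\emph{Marginals.} Given $n$, the tables and the conjunction counts determine each other. So for $\delta_n^*$ we may use the workload $w_x=(\prod_{i\in A}x_i)_{1\le|A|\le p}$, $x\in\{0,1\}^d$, which has $m\asymp d^p$ rows.

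The norm $\|\cdot\|_*$ can be computed in the basis of parities $\chi_A(x)=\prod_{i\in A}(2x_i-1)$, where $\Sigma=2I_m$. This gives $\|w_x-\bar w\|_*^2=m/2$ and $\|w_x-w_{x'}\|_*^2=2\,|\{A:\chi_A(x)\ne\chi_A(x')\}|$. Hence $m\le L\le2m$. Place a Gilbert--Varshamov code on the first $\lfloor d/2\rfloor$ attributes and zeros on the rest. Two codewords differ on every parity made of one differing attribute and $p-1$ attributes from the second half. So these $e^{cd}$ columns are $C$-separated.

We have $\xi\cdot V=f(x)-f(x')$, where $f=\sum_A\xi_A\prod_{i\in A}x_i$ and $x,x'$ are independent and uniform. Bonami's lemma~\cite{OD} states that $\E F^4\le9^p(\E F^2)^2$ for a polynomial $F$ of degree at most $p$ in uniform bits. This is (R1).

For (R2), write $\sigma(a)=\sin^2(\pi a)$, and note that $\sqrt\sigma$ is subadditive. Let $u_i=x_i-x_i'$. We first claim that, for all real $a_{ij}$,
\begin{equation}\label{eq:onestep}
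\E\min\Big\{1,\sum_j\sigma\Big(\sum_ia_{ij}u_i\Big)\Big\}\ge c\min\Big\{1,\sum_{i,j}\sigma(a_{ij})\Big\}.
\end{equation}
By periodicity we may assume $|a_{ij}|\le1/2$, so that $\sigma(a_{ij})\ge4a_{ij}^2$. The variable $T_j=\sigma(\sum_ia_{ij}u_i)$ satisfies
\[
\E T_j=\tfrac12\Big(1-\prod_i\big(1-\sigma(a_{ij})\big)\Big)\ge\tfrac14\min\Big\{1,\sum_i\sigma(a_{ij})\Big\},
\qquad
\E T_j^2\le\min\Big\{1,C\Big(\sum_ia_{ij}^2\Big)^2\Big\}\le C(\E T_j)^2 .
\]
By Minkowski's inequality, $T=\sum_jT_j$ has $\E T^2\le C(\E T)^2$. The Paley--Zygmund inequality gives $\bP(T\ge\E T/2)\ge c$, and~\eqref{eq:onestep} follows.

Partition the attributes into $p$ blocks. Form the alternating sum of $f$ over the $2^p$ points that take each block from either $x$ or $x'$. It equals $Q=\sum_A\xi_A\prod_{i\in A}u_i$, summed over the sets $A$ with exactly one attribute in each block. Each of the $2^p$ points is uniform. The signs sum to zero, so we may subtract from every term the value of $f$ at an independent uniform point. Subadditivity then gives $\E\sigma(Q)\le4^p\psi(\xi)$. On the other hand, applying~\eqref{eq:onestep} to one block at a time gives $\E\sigma(Q)\ge c\min\{1,\sum_A\sigma(\xi_A)\}$, with the sum over the same sets. If $\psi(\xi)\le c$, averaging over a random partition yields $\sum_{|A|=p}\sigma(\xi_A)\le C\psi(\xi)$.

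Subtract an integer vector from $\xi$ so that $|\xi_A|\le1/2$ whenever $|A|=p$. Let $\xi'$ be the vector of nonconstant coefficients of $\sum_{|A|=p}\xi_A\prod_{i\in A}(x_i-\frac12)$. By orthogonality, $\|\xi'\|^2\le C\psi(\xi)$. The vector $\xi-\xi'$ represents a polynomial of degree less than $p$, and $\psi(\xi-\xi')\le2\psi(\xi)+2\pi^2\|\xi'\|^2\le C\psi(\xi)$. By induction on the degree, $\dist(\xi,\bZ^m)^2\le C\psi(\xi)$ whenever $\psi(\xi)\le c$. Since $\bZ^m\subseteq\Lambda^*$, this proves (R2).

\emph{Random workloads.} The columns are $k\ge m^6$ independent samples from the columns of the conjunction workload with $p=1$ and $d=m$. By Hoeffding's inequality, the following hold with probability $1-o(1)$.
\begin{itemize}
\item All moments of order at most four of a uniform column are within $o(m^{-2})$ of those of that workload.
\item Its characteristic function is uniformly within $o(1)$ of that of the same workload, by a grid argument as in Appendix~\ref{app:upper}.
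\item The first $\min\{k,\lfloor e^{m/20}\rfloor\}$ columns are pairwise at Hamming distance at least $m/4$.
\end{itemize}
The first property gives $\Sigma=I_m/2+o(1)$ in operator norm, $L\asymp m$, (R1) with an absolute constant, and $\|w_j-\bar w\|_*^2\asymp m$ for all $j$. Condition (R2) follows from~\eqref{eq:small} when $\dist(\xi,\bZ^m)$ is below a small constant, and from the second property otherwise. The third property gives the separated columns.

\section{Auxiliary Lemma for Proof of Theorem~\ref{thm:all}}\label{app:pack}
A bound of the following order is due to Nikolov~\cite{Nikolov}. We include a short packing proof for our workload and error measure.

\begin{lemma}\label{lma:pack}
For the $p$-way marginals with $d\ge C$, $\eps\le1$ and $n\ge d/\eps$, we have $\err_n^{\rm DP}\ge c\min\{\sqrt{nd/\eps},\,d^{(p+1)/2}/\eps\}$.
\end{lemma}
\begin{IEEEproof}
Let $l\ge16$ be the largest power of two not exceeding $d/p$. Put $\kappa=\lfloor l/(16\eps)\rfloor$ and $g=\min\{l^{p-1},\lfloor n/\kappa\rfloor\}$. Write attributes as $\pm1$ and choose $p$ disjoint blocks of $l$ attributes.

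Consider databases with $g$ groups of $\kappa$ identical records, all other records and attributes being fixed. On blocks $2,\dots,p$, the groups carry distinct $(p-1)$-tuples of rows of an $l\times l$ Hadamard matrix. The tensor products of these tuples are orthogonal. The first blocks of the groups together form a word of a Gilbert--Varshamov code of length $gl$.

For two codewords, the sums of the parities with one attribute in each block differ by a vector of squared norm at least $\kappa^2gl^p$. Each such sum is a signed sum of the $2^p$ cells of its own table. So the two answer vectors are at squared distance at least $2^{-p}\kappa^2gl^p\ge c_1m\kappa^2g$, for a constant $c_1$ depending only on $p$.

Suppose an $\eps$-DP mechanism has mean squared error at most $c_1\kappa^2g/8$ per query. By Markov's inequality, its output identifies each codeword with probability at least $1/2$. The databases differ in at most $\kappa g$ records, so
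\[
1\ge\tfrac12e^{gl/8}e^{-\eps\kappa g}\ge\tfrac12e^{gl/16}>1,
\]
a contradiction. Hence $\err_n^{\rm DP}\ge c\kappa\sqrt g$, which is the claim.
\end{IEEEproof}

\end{document}
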